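\documentclass[a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\pr}{\mathrm{Pr}}
\newcommand{\ebb}{\mathbb{E}}
\newcommand{\pbb}{\mathbb{P}}
\newcommand{\ibb}{\mathbb{I}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\mcal}{\mathcal{M}}
\newcommand{\acal}{\mathcal{A}}
\newcommand{\bcal}{\mathcal{B}}
\newcommand{\scal}{\mathcal{S}}
\newcommand{\kl}{\mathrm{kl}}
\title{Bootstrap SGD: Assumption-free Confidence Intervals\\ and the Threshold $n/e$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
We ask whether the order statistics of bootstrap SGD, or of any other bootstrapped algorithm, form a confidence interval for a population quantity when the $n$ data points are only assumed to be independent. The answer depends on the size $m$ of the bootstrap samples. For $m/n<1/2$, the worst-case probability that the percentile interval with tail level $\alpha$ misses a population median curve is $\alpha^{n/(em)+o(1)}$, and no other nonrandom target gives a better exponent. Nominal coverage at all small levels therefore holds when $m/n$ stays below $1/e$ and fails when it stays above $1/e$. The upper bound holds in finite samples. It extends, after a constant dilation, to confidence balls in every separable metric space. The lower bound is attained by SGD with a convex, smooth and Lipschitz loss.
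\end{quote}

\section{Introduction}

The bootstrap \cite{Efron} reruns an algorithm on $B$ resamples of size $m$ from a dataset of size $n$. The outputs can be aggregated into one model, and their spread can be reported as a measure of uncertainty. Both steps can be carried out for any algorithm, including those for which no sampling theory is available.

Christmann and Lei \cite{CL} studied three aggregation rules for stochastic gradient descent (SGD): averaged weights (Type 1), averaged predictions (Type 2), and the pointwise median (Type 3). For Type 3 they proposed distribution-free confidence intervals whose endpoints are order statistics of the $B$ predictions. These intervals cover the median of the bootstrap distribution \emph{given the dataset}. That median changes with the dataset, so the guarantee accounts for Monte Carlo error only. One would like an equally distribution-free guarantee for a quantity that is fixed before the data are drawn.

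For averaging, general results exist. Stability and risk bounds for several base learners are given in \cite{YLC}, and bagging stabilizes every bounded algorithm \cite{SBW,BS}. The theory of bootstrap intervals is more restrictive. Subsampling and the $m$ out of $n$ bootstrap require a limit distribution \cite{PR,BGZ}, and the guarantees of \cite{PK} for a fixed number of resamples are asymptotic. Hartigan's exact intervals require symmetry \cite{Hartigan}. The HulC \cite{HulC} covers the median of an arbitrary estimator, but it uses about $\log_2(1/\alpha)$ disjoint batches, so the sample size per run shrinks with the level. The work closest in aim is that of Huggins and Miller \cite{HM}. They observe that confidence sets from independent datasets must usually overlap, whatever the target is, and they study this criterion for bagged posteriors in Gaussian, linear and regular parametric models.

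We prove the following results for arbitrary algorithms and distributions.
\begin{itemize}
\item The percentile interval is a finite-sample confidence interval for a population median curve. For $m/n<1/2$ we determine the exact worst-case exponent of its error probability, which is $n/(em)$. Nominal coverage thus has a sharp threshold at $m=n/e$.
\item The same exponent holds for simultaneous bands and for balls in a Hilbert space, after the bootstrap radius is multiplied by a constant that does not depend on the dimension, the sample size or the level. It also holds for the bootstrap support of a discrete decision.
\item For every $m$, including $m=n$, we give an explicit bound on the probability that two independent datasets support opposite conclusions. Its exponent is optimal for $m/n<\ln2$.
\end{itemize}
To our knowledge, no earlier coverage theorem for the bootstrap allows an arbitrary algorithm, an arbitrary distribution and a ratio $m/n$ that does not depend on the level.

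Section~\ref{sec:background} defines the intervals and their target. Section~\ref{sec:stab} contains two stability inequalities, which Section~\ref{sec:conf} turns into coverage guarantees. Section~\ref{sec:example} shows that the exponents are sharp. A discussion follows in Section~\ref{sec:discussion}, and all proofs are collected in Section~\ref{sec:proof}.

\section{Background\label{sec:background}}

\subsection{Bootstrap SGD and Bootstrap Support}

Let $S=(z_1,\ldots,z_n)$ have independent entries in a standard Borel space, with law $\pbb=P_1\otimes\cdots\otimes P_n$. Each of the $B$ bootstrap samples consists of $m$ independent uniform draws from $S$, with replacement. A \emph{base algorithm} is any measurable map from one bootstrap sample and a fresh random seed to a measurable space $\mcal$. Its outputs $H^{(1)},\ldots,H^{(B)}$ are called replicates. Any tuning must take place inside the base algorithm.

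The leading example is bootstrap SGD \cite{CL}. It starts from $\bw_1^{(b)}=0$ and performs $T$ steps
\[
\bw_{t+1}^{(b)}=\bw_t^{(b)}-\eta_t\nabla f(\bw_t^{(b)};z_{b,t}),
\]
where $f$ is the loss and $z_{b,t}$ is drawn uniformly from the $b$-th bootstrap sample. The replicate can be the last iterate, its prediction function $h^{(b)}$, or a value $h^{(b)}(x)$. We impose no condition on $f$, $\eta_t$ or $T$.

Throughout, $r$ is an integer with $1\le r\le(B+1)/2$, and we write
\[
\alpha=\frac{r}{B+1},\qquad \Phi(t)=\pr\{\mathrm{Bin}(B,t)<r\}.
\]

\begin{definition}[Bootstrap support]
A measurable set $E\subset\mcal$ is \emph{supported} if fewer than $r$ replicates lie outside $E$. We put
\[
Q(E)=\pr\{E\text{ is supported}\},\qquad \pi_E(S)=\pr\{H^{(1)}\in E\mid S\}.
\]
\end{definition}
Thus $Q(E)=\ebb[\Phi(1-\pi_E(S))]$ and $Q(E^c)=\ebb[\Phi(\pi_E(S))]$.

Our bounds involve a free parameter $c>0$, to be chosen slightly larger than $m/n$, and the remainder
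\[
\Delta=\pr\{\mathrm{Poisson}(cn)<m\}.
\]
For $m\le cn$, Chernoff's bound gives
\begin{equation}\label{chernoff}
\Delta\le\exp\big(-cn+m+m\ln(cn/m)\big).
\end{equation}
This is exponentially small in $n$ when $m/n$ is bounded away from $c$.

\subsection{The Population Median Curve}

Let $h_{(1)}(x)\le\cdots\le h_{(B)}(x)$ be the ordered predictions at a point $x$. The percentile interval for Type 3 is
\[
I(x)=[L(x),U(x)]=\big[h_{(r)}(x),\,h_{(B+1-r)}(x)\big].
\]
Its nominal coverage is $1-2\alpha$.

\begin{definition}[Population median curve]\label{def:median}
Choose one of $L(x)$ and $U(x)$ by a fair coin. Let $\theta(x)$ be the smallest median of the chosen value, where the distribution is taken over the data, the resampling, the seeds and the coin.
\end{definition}

The curve $\theta$ is nonrandom. It depends on $\pbb$, the algorithm and $(m,B,r)$. For $B=1$ it is the ordinary median of a replicate.

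\begin{remark}\label{rem:target}
The curve $\theta$ inherits the accuracy of the base algorithm. Since $L\le U$, we have $\pr\{L(x)\le\theta(x)\}\ge1/2$. Markov's inequality then gives $\pr\{h^{(1)}(x)\le\theta(x)\}\ge r/(2B)\ge\alpha/2$, and the same holds on the other side. So if one replicate lies within $\delta$ of a true value $h^*(x)$ with probability larger than $1-\alpha/2$, then $|\theta(x)-h^*(x)|\le\delta$.

In regular problems the two targets agree to first order. Suppose that $\tau_n(h^{(b)}(x)-h^*(x))_{b\le B}$ converges in law to a centered nondegenerate Gaussian vector. The limit law of the chosen endpoint is then symmetric with a positive density, so $\tau_n(\theta(x)-h^*(x))\to0$.
\end{remark}

\section{Stability of Bootstrap Conclusions\label{sec:stab}}

An arbitrary algorithm can return different answers on independent datasets. We show that it can rarely return opposite answers \emph{with high bootstrap support}.

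\subsection{An Explicit Bound for Every Bootstrap Size}

\begin{theorem}[Contradictory conclusions]\label{thm:explicit}
Let $c>0$ and define
\[
\gamma=\begin{cases}c/\ln2,&c\le\ln2,\\ e^c-1,&c>\ln2,\end{cases}
\qquad\qquad \alpha_*=\sup_{0\le t\le1}t\,\Phi(t)^\gamma .
\]
For every base algorithm, every $\pbb$ and every measurable $E$,
\[
Q(E)\,Q(E^c)\le\big(4(\alpha_*+\Delta)\big)^{1/\gamma}.
\]
\end{theorem}

The left side is the probability that, of two independent studies, the first supports $E$ and the second supports its complement. For $r=1$ we have $\alpha_*\le\sup_t te^{-\gamma Bt}=1/(e\gamma B)$. If $B\to\infty$ and $r/(B+1)$ converges, then $\alpha_*$ has the same limit.

\subsection{The Sharp Bound}

Coverage is governed by the smaller of the two factors. Taking a square root in Theorem~\ref{thm:explicit} gives the exponent $(\ln2)/(2c)$ for $c\le\ln2$. The optimal exponent is larger and needs a different argument.

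\begin{theorem}[Sharp stability bound]\label{thm:sharp}
Let $0<c\le1/2$ and $0<\nu<1/(ec)$. There is a constant $C$, depending only on $c$ and $\nu$, such that for all $n,m,B,r$, every base algorithm, every $\pbb$ and every measurable $E$,
\[
\min\{Q(E),Q(E^c)\}\le C(\alpha+\Delta)^\nu .
\]
\end{theorem}

\begin{remark}
These inequalities resemble reverse hypercontractivity \cite{Borell,MORSS,MOS}, which says that noise cannot keep two large sets apart. That theory concerns noise that can move any point to any other. A bootstrap sample never contains a point absent from $S$, and $\pi_E$ can vanish on half of all datasets while exceeding $1/2$ on a constant fraction of them. It is therefore essential that high support is required on both sides.
\end{remark}

Bootstrap support is widely reported for discrete outputs, such as a selected model or a phylogenetic tree \cite{Felsenstein}. It has the following meaning without any model for the data.

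\begin{corollary}[Discrete decisions]\label{cor:discrete}
Let $\mcal$ be countable, and let $c,\nu,C$ be as in Theorem~\ref{thm:sharp}. There is a nonrandom $y^*\in\mcal$ such that
\[
\pr\big\{\{y\}\text{ is supported for some }y\ne y^*\big\}\le3C(\alpha+\Delta)^\nu .
\]
\end{corollary}

\section{Distribution-free Confidence Intervals and Bands\label{sec:conf}}

\subsection{Pointwise Intervals for Type 3}

\begin{theorem}[Coverage]\label{thm:ci}
For every base algorithm, every $\pbb$, every $x$ and every $c>0$,
\begin{equation}\label{ci-a}
\pr\{\theta(x)\notin I(x)\}\le2\big(4(\alpha_*+\Delta)\big)^{1/(2\gamma)}.
\end{equation}
If $c\le1/2$ and $0<\nu<1/(ec)$, then also
\begin{equation}\label{ci-b}
\pr\{\theta(x)\notin I(x)\}\le2C(\alpha+\Delta)^\nu,
\end{equation}
with $C$ from Theorem~\ref{thm:sharp}.
\end{theorem}

Table~\ref{tab} evaluates \eqref{ci-a} for the values $n=1000$ and $B=101$ used in the experiment of \cite{CL}.

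\begin{table}[h]
\centering
\begin{tabular}{|r|c|c|c|}
\hline
$m$ & $\gamma=c/\ln2$ & bound \eqref{chernoff} on $\Delta$ & guaranteed coverage\\
\hline
250 & 0.46 & $3.3\cdot10^{-4}$ & 0.950\\
200 & 0.40 & $6.6\cdot10^{-6}$ & 0.968\\
100 & 0.22 & $3.4\cdot10^{-5}$ & 0.995\\
\hline
\end{tabular}
\caption{Coverage of $\theta(x)$ by the range of the replicates ($r=1$), for $n=1000$, $B=101$, any algorithm and any distribution.\label{tab}}
\end{table}

\begin{remark}
By \eqref{ci-a}, intervals computed from two independent datasets overlap with high probability, which is the property asked for in \cite{HM}. For Efron's choice $m=n$ and $r=1$, the bound \eqref{ci-a} is $O(B^{-\nu})$ for every $\nu<1/(2(e-1))\approx0.29$, once $n$ is a large enough multiple of $\ln B$.
\end{remark}

\subsection{Simultaneous Bands}

Now let $(\mcal,d)$ be a separable metric space. Examples are the Hilbert space of weights and the continuous prediction functions on a compact metric space with the supremum norm. Let $\bar H=\bar H(S)\in\mcal$ be any measurable center. Let $R$ be the $(B+1-r)$-th smallest of the distances $d(H^{(b)},\bar H)$.

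\begin{theorem}[Confidence balls]\label{thm:ball}
Let $0<c\le1/2$ and $0<\nu<1/(ec)$. There are constants $C$ and $K$, depending only on $c$ and $\nu$, with the following property. For all $n,m,B,r$, and every $\mcal$, base algorithm, center and $\pbb$, there is a nonrandom $\theta\in\mcal$ with
\[
\pr\{d(\theta,\bar H)>KR\}\le C(\alpha+\Delta)^\nu .
\]
\end{theorem}

\begin{remark}
The center may use its own independent seed. It can thus be an aggregate of Type 1, 2 or 3 computed from a separate set of bootstrap samples. To see this, append the seed to $S$ as a coordinate that the bootstrap never draws, and give it an independent erasure indicator in Section~\ref{sec:proof}.
\end{remark}

\section{An Example Showing Sharpness\label{sec:example}}

\begin{example}[A rare feature]\label{ex}
Let the $z_i=(x_i,y_i)$ be i.i.d., equal to $(1,1)$ with probability $\lambda/n$ and to $(0,0)$ otherwise. Take the linear model $h_w(x)=wx$ and the Huber loss with threshold $1$, which is convex, $1$-smooth and $1$-Lipschitz in $w$. Run bootstrap SGD with $\eta_t=1$ and $T=m^2$. A step at $(0,0)$ does nothing, and a step at $(1,1)$ sets $w=1$. Hence $h^{(b)}(1)=1$ if the run visits a copy of $(1,1)$, and $h^{(b)}(1)=0$ otherwise.
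\end{example}

\begin{theorem}[Lower bounds]\label{thm:lower}
Fix $c_0>0$, $B$ and $r$. Let $m=\lfloor c_0n\rfloor$ and $k=\lceil\ln(2/\alpha)/c_0\rceil$. In Example~\ref{ex} with $\lambda=k/e$,
\[
\liminf_{n\to\infty}\ \inf_{t\in\mathbb R}\pr\{t\notin I(1)\}\ge\frac{e^{-k/e}}{2e\sqrt k}.
\]
With $\lambda=k/2$ and $H^{(b)}=h^{(b)}(1)$,
\[
\liminf_{n\to\infty}Q(\{0\})\,Q(\{0\}^c)\ge\frac{2^{-k}}{2e\sqrt k}.
\]
\end{theorem}

As $\alpha\to0$, the two right sides are $\alpha^{1/(ec_0)+o(1)}$ and $\alpha^{(\ln2)/c_0+o(1)}$. The second shows that the exponent in Theorem~\ref{thm:explicit} is optimal for $m/n<\ln2$. The first gives our main conclusion.

\begin{corollary}[The threshold $n/e$]\label{cor:threshold}
For $m=\lfloor c_0n\rfloor$, define
\[
M=\limsup_{n\to\infty}\ \sup_{\text{algorithm},\,\pbb,\,x}\ \inf_{t\in\mathbb R}\pr\{t\notin I(x)\}.
\]
\begin{enumerate}
\item[(i)] If $0<c_0<1/2$, then $M=\alpha^{1/(ec_0)+o(1)}$ as $\alpha\to0$.
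\item[(ii)] If $c_0>1/e$, then $M/\alpha\to\infty$ as $\alpha\to0$.
\item[(iii)] If $c_0<1/e$, there are $\alpha_0,C_1>0$, depending only on $c_0$, such that
\[
\pr\{\theta(x)\in I(x)\}\ge1-2\alpha
\]
for every algorithm, $\pbb$ and $x$, whenever $m\le c_0n$, $\alpha\le\alpha_0$ and $n\ge C_1\ln(1/\alpha)$.
\end{enumerate}
\end{corollary}

\begin{remark}\label{rem:level}
The target must be allowed to depend on the level. Take $\lambda$ large in Example~\ref{ex}. Any target other than $0$, including the ordinary median of a replicate, is missed with limiting probability at least $e^{-\lambda}$, however small $\alpha$ is. The target $0$ is missed at a fixed level with probability close to one.
\end{remark}

\section{Discussion\label{sec:discussion}}

Below $m=n/e$, the percentile bootstrap is a confidence procedure at all small levels for every algorithm. Above this size there are elementary instances of bootstrap SGD for which it is not a confidence procedure at its nominal level for any target. The cost of using the threshold size is a constant factor. For a sample mean, for instance, the interval is asymptotically $\sqrt{n/m}\approx\sqrt e$ times as long as the normal interval, at every level.

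The results have limits. The target is defined through the algorithm, and it shares the algorithm's bias. Relating it to a true regression function needs assumptions, as in Remark~\ref{rem:target}. The constants in Theorems~\ref{thm:sharp} and~\ref{thm:ball} are large, so \eqref{ci-a} is the bound to use at conventional levels. We have not settled the boundary case $m/n=1/e$ or the exact exponent for $m/n\ge1/2$. For $m=n$ our results place it between $1/(2(e-1))$ and $1/e$.

\section{Proofs\label{sec:proof}}

\subsection{Three Reductions}

Put $q=e^{-c}$ and $p=1-q$. Let $\omega_1,\ldots,\omega_n$ be i.i.d.\ Bernoulli$(p)$ variables independent of $S$. The \emph{erased sample} $Y$ has entries $Y_i=z_i$ if $\omega_i=1$ and $Y_i=*$ otherwise.

\begin{lemma}\label{lem:poisson}
From $Y$ and an independent seed one can compute $\tilde H\in\mcal\cup\{\partial\}$ such that $\pr\{\tilde H\in E\mid S\}=(1-\Delta)\pi_E(S)$ for all measurable $E\subset\mcal$. In particular, $\varphi(Y)=\pr\{\tilde H\in E\mid Y\}$ satisfies
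\[
\ebb[\varphi(Y)\mid S]\le\pi_E(S),\qquad \ebb[1-\varphi(Y)\mid S]\le1-\pi_E(S)+\Delta .
\]
\end{lemma}
\begin{proof}
Draw $N\sim\mathrm{Poisson}(cn)$ independent uniform indices. The events that index $i$ is drawn are independent and have probability $p$. We may therefore generate the indices from their conditional law given that the drawn set is $\{i:\omega_i=1\}$. If $N\ge m$, run the base algorithm on the first $m$ draws, which are all visible in $Y$. Otherwise return $\partial$.
\end{proof}

\begin{lemma}\label{lem:beta}
For $\delta\in(0,1)$ and $j\in\mathbb N$, we have $\Phi(\alpha^{1-\delta})\le j!\,\alpha^{j\delta}$.
\end{lemma}
\begin{proof}
We have $\Phi(t)=\pr\{V>t\}$, where $V$ is the $r$-th smallest of $B$ independent uniform variables on $[0,1]$. Apply Markov's inequality with
$\ebb[V^j]=\prod_{i=0}^{j-1}\frac{r+i}{B+1+i}\le j!\,\alpha^j$.
\end{proof}

\begin{lemma}\label{lem:split}
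Let $(a_j)$ be nonnegative and summable. Suppose that, for every partition of the indices into two parts, one part has sum at most $\epsilon$. Then either some $a_j$ exceeds $\epsilon$ and the others sum to at most $\epsilon$, or $\sum_ja_j\le3\epsilon$.
\end{lemma}
\begin{proof}
If $a_j>\epsilon$, use the partition that isolates $j$. If all $a_j\le\epsilon$ and the total exceeds $\epsilon$, take the shortest initial segment with sum above $\epsilon$. Its sum is at most $2\epsilon$, and the rest has sum at most $\epsilon$.
\end{proof}

\subsection{Proof of the Explicit Bound}

Let $s=1/(1+\gamma)$. For bounded $g\ge0$, write $\|g\|_s=(\ebb[g(S)^s])^{1/s}$ and $g_Y=\ebb[g(S)\mid Y]$.

\begin{lemma}\label{lem:hellinger}
For bounded measurable $g,g'\ge0$,
\[
\ebb\big[(g_Yg'_Y)^{1/2}\big]\ge(\|g\|_s\|g'\|_s)^{1/2}.
\]
\end{lemma}
\begin{proof}
We first show that, for $x,y\ge0$,
\begin{equation}\label{two-point}
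\Big(\frac{x^s+y^s}{2}\Big)^{1/s}\le q\,\frac{x+y}{2}+p\sqrt{xy}.
\end{equation}
By homogeneity and symmetry, take $x=(1+t)^2$ and $y=(1-t)^2$ with $t\in[0,1]$. With $\Psi(u)=\sum_{j\ge0}\binom{2s}{2j}u^j$, the claim becomes
\[
\Psi(t^2)^{1/s}\le1+(2q-1)t^2 .
\]
If $c\le\ln2$, then $2s\in[1,2]$ and all coefficients of $\Psi$ are nonnegative. Hence $\Psi^{1/s}$ is convex on $[0,1]$. Its values at $0$ and $1$ are $1$ and $2^{2-1/s}=2q$, and the claim follows.

If $c>\ln2$, then $s=q<1/2$. For $j\ge1$, the coefficients of $u^j$ in $\Psi(u)$ and in $(1-(1-2s)u)^s$ are both negative. The ratio of the first to the second is
\[
\prod_{i=1}^j\frac{2i-1-2s}{(2i-1)(1-2s)}\ge1 .
\]
So $\Psi(u)\le(1-(1-2q)u)^s$, and \eqref{two-point} holds in this case too.

For $n=1$ we may scale so that $\ebb[g]=\ebb[g']=1$. The AM--GM inequality, Jensen's inequality and \eqref{two-point} give
\[
(\|g\|_s\|g'\|_s)^{1/2}\le\Big(\ebb\frac{g^s+(g')^s}{2}\Big)^{1/s}\le\ebb\Big[\Big(\frac{g^s+(g')^s}{2}\Big)^{1/s}\Big]\le q+p\,\ebb\sqrt{gg'} .
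\]
The right side equals $\ebb[(g_Yg'_Y)^{1/2}]$.

For $n>1$, let $\hat g(z)=\|g(\cdot,z)\|_s$, where the norm is over the first $n-1$ coordinates, and define $\hat g'$ in the same way. Condition on $Y_n$ and use the induction hypothesis. When $Y_n=*$, also use the reverse Minkowski inequality $\|\int g(\cdot,z)\,dP_n(z)\|_s\ge\int\hat g\,dP_n$. This yields
\[
\ebb\big[(g_Yg'_Y)^{1/2}\big]\ge q\Big(\int\hat g\,dP_n\int\hat g'\,dP_n\Big)^{1/2}+p\int(\hat g\hat g')^{1/2}dP_n .
\]
The case $n=1$, applied to $\hat g$ and $\hat g'$, finishes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Let $a=Q(E^c)$ and $b=Q(E)$, and assume $ab>0$. Take $g=\Phi(\pi_E)^{1+\gamma}$ and $g'=\Phi(1-\pi_E)^{1+\gamma}$. Then $\|g\|_s=a^{1+\gamma}$ and $\ebb[g]\le a$, and likewise for $g'$ and $b$. With $\varphi$ from Lemma~\ref{lem:poisson},
\[
\ebb[\varphi(Y)g_Y]\le\ebb[g\,\pi_E]\le\alpha_*a,\qquad
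\ebb[(1-\varphi(Y))g'_Y]\le(\alpha_*+\Delta)b .
\]
Write $1=\varphi+(1-\varphi)$ in Lemma~\ref{lem:hellinger} and apply the Cauchy--Schwarz inequality to each part:
\[
(ab)^{(1+\gamma)/2}\le\big(\ebb[\varphi g_Y]\,\ebb[g']\big)^{1/2}+\big(\ebb[g]\,\ebb[(1-\varphi)g'_Y]\big)^{1/2}\le2\big((\alpha_*+\Delta)ab\big)^{1/2}.
\]
Rearranging gives the claim.
\end{proof}

\subsection{Proof of the Sharp Bound}

Here $c\le1/2$, so $p<1/2$. We couple two conditioned datasets one coordinate at a time, following the method of Marton \cite{Marton} and Dembo \cite{Dembo}. Our coupling also chooses the erasures, so that both datasets produce the same erased sample. The next lemma bounds the cost of one step and is the source of the constant $e$.

Let $\kappa=e-1$ and define
\[
\psi(u)=u\ln u-u+1,\qquad \kl(x)=x\ln\frac xp+(1-x)\ln\frac{1-x}{q},
\]
\[
\mu(u,v)=\min\{u,v,p\sqrt{uv}\},\qquad D(u,v)=u\,\kl\big(\mu(u,v)/u\big),
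\]
with $D(0,v)=0$.

\begin{lemma}\label{lem:cost}
For all $u,v\ge0$, we have $D(u,v)\le c\,\big(\psi(u)+\kappa\psi(v)\big)$.
\end{lemma}
\begin{proof}
For $t\in[0,1]$, minimization over $\lambda>0$ gives
\begin{align*}
\inf_\lambda\frac{\psi(\lambda)+\kappa\psi(\lambda t)}{\lambda}&=G_+(t):=\kappa t\ln t+(1+\kappa t)\ln\frac{e}{1+\kappa t},\\
\inf_\lambda\frac{\psi(\lambda t)+\kappa\psi(\lambda)}{\lambda}&=G_-(t):=t\ln t+(t+\kappa)\ln\frac{e}{t+\kappa}.
\end{align*}
Since $D$ is homogeneous of degree one, it suffices to prove
\[
D(1,t)\le cG_+(t)\quad\text{and}\quad D(t,1)\le cG_-(t).
\]
We have $G_+(0)=1$ and $G_-(0)=\kappa\ln(e/\kappa)\in(0.788,1)$.

\emph{Two preliminary facts.} First,
\begin{equation}\label{G-lower}
G_\pm(t)\ge G_\pm(0)(1-\sqrt t)^2 .
\end{equation}
Indeed, the difference of the two sides vanishes at $0$ and has a double zero at $1$. We have $G_\pm''(t)=\kappa/(t\,l_\pm(t))$ with $l_+(t)=1+\kappa t$ and $l_-(t)=t+\kappa$. So the second derivative of the difference has the sign of $2\kappa\sqrt t-G_\pm(0)l_\pm(t)$. This function is concave, negative at $0$, and positive at $1$ because $2\kappa>e$. The difference is therefore first concave and then convex. It is nonnegative on the convex part because of the double zero. It is then nonnegative at both ends of the concave part, which proves \eqref{G-lower}.

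Second, Taylor's formula gives
\[
J(x):=\frac{\kl(x)}{(x-p)^2}=\int_0^1\frac{1-y}{x_y(1-x_y)}\,dy,\qquad x_y=p+y(x-p).
\]
Thus $J$ is convex on $[0,1]$ and decreasing on $[0,p]$. Its values at $0$, $p$ and $1$ are $c/p^2$, $1/(2pq)$ and $\ln(1/p)/q^2$.

\emph{The bound on $D(t,1)$.} Put $W=\max\{J(p),J(1)\}$. If $\sqrt t\ge p$, then
\[
D(t,1)=t\,\kl(p/\sqrt t)\le p^2W(1-\sqrt t)^2 .
\]
If $\sqrt t<p$, then $D(t,1)=t\ln(1/p)$. This obeys the same bound because $\sqrt t/(1-\sqrt t)\le p/q$. Using $p\ln(1/p)\le1/e$, $1/q\le e^{1/2}$ and the convexity of $e^c$, we get
\[
p^2W=\frac pq\max\Big\{\frac12,\frac{p\ln(1/p)}{q}\Big\}\le(e^c-1)e^{-1/2}\le2(1-e^{-1/2})\,c<0.787\,c .
\]
Now \eqref{G-lower} gives $D(t,1)\le cG_-(t)$.

\emph{The bound on $D(1,t)$.} If $\sqrt t\ge p$, then
\[
D(1,t)=\kl(p\sqrt t)\le c(1-\sqrt t)^2\le cG_+(t).
\]
At $t=0$ both $D(1,t)$ and $cG_+(t)$ equal $c$. Let $0<t<p^2$, so that $D(1,t)=\kl(t)$. The inequalities $\ln(1-t)\le-t$ and $(1+y)\ln(1+y)\le y+y^2/2$ give
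\[
\kl(t)\le t\ln(t/p)-t(1-t)+c(1-t),\qquad G_+(t)\ge1+\kappa t\ln t-\kappa^2t^2/2 .
\]
Since $c\kappa<1$, $t<p^2\le c/2$ and $1+c\kappa^2/2<2$, it follows that
\begin{align*}
\frac{cG_+(t)-\kl(t)}{t}&\ge(1-c\kappa)\ln\frac1t-\ln\frac1p+1+c-t\Big(1+\frac{c\kappa^2}{2}\Big)\\
&\ge1-(2c\kappa-1)\ln\frac1p .
\end{align*}
If $c\le0.29$, then $2c\kappa<1$ and the last expression is positive. If $c>0.29$, then $p>1/4$, and it is at least $1-(e-2)\ln4>0$.
\end{proof}

\begin{lemma}\label{lem:coupling}
Let $0<\nu<1/(ec)$. There is $C_0=C_0(c,\nu)$ such that, for every measurable $\varphi$ with values in $[0,1]$ and every $\beta>0$, the sets
\[
\acal=\{S:\ebb[\varphi(Y)\mid S]\le\beta\},\qquad\bcal=\{S:\ebb[1-\varphi(Y)\mid S]\le\beta\}
\]
satisfy $\min\{\pbb(\acal),\pbb(\bcal)\}\le C_0\beta^\nu$.
\end{lemma}
\begin{proof}
Let $a=\pbb(\acal)$ and $b=\pbb(\bcal)$, and assume both are positive.

\emph{Step 1: the coupling.} We construct $(X_i,X_i',\zeta_i)$ for $i=1,\ldots,n$ in order. Let
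\[
a_i(x_1,\ldots,x_i)=\int\ibb_{\acal}\,dP_{i+1}\cdots dP_n .
\]
Given the past, put $u_i(z)=a_i(X_{<i},z)/a_{i-1}(X_{<i})$. This is a probability density with respect to $P_i$. Define $v_i$ in the same way from $\bcal$ and $X'_{<i}$, and let $\mu_i=\mu(u_i,v_i)$.

With probability $\int\mu_i\,dP_i$, set $\zeta_i=1$ and draw $X_i=X_i'$ with density proportional to $\mu_i$. Otherwise set $\zeta_i=0$, and draw $X_i$ and $X_i'$ independently with densities proportional to $u_i-\mu_i$ and $v_i-\mu_i$.

Given the past, $X_i$ has density $u_i$ and $X_i'$ has density $v_i$. The denominators above are therefore almost surely positive, and the products telescope:
\begin{equation}\label{telescope}
\prod_{i=1}^nu_i(X_i)=\frac1a,\qquad\prod_{i=1}^nv_i(X_i')=\frac1b\qquad\text{almost surely}.
\end{equation}
Erasing the coordinates with $\zeta_i=0$ turns $X$ and $X'$ into the same vector, which we call $\tilde Y$.

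\emph{Step 2: change of measure.} Define
\[
\xi_i=\frac{\mu_i(X_i)}{p\,u_i(X_i)}\ \text{ if }\zeta_i=1,\qquad
\xi_i=\frac{u_i(X_i)-\mu_i(X_i)}{q\,u_i(X_i)}\ \text{ if }\zeta_i=0,
\]
and $\Lambda=\prod_i\xi_i$. Define $\Lambda'$ symmetrically from $v_i$ and $X_i'$. Almost surely $0<\xi_i\le1/p$. For every measurable $g\ge0$,
\[
\ebb[g(X_i,\zeta_i)/\xi_i\mid\text{past}]\le\int\big(p\,g(z,1)+q\,g(z,0)\big)u_i(z)\,dP_i(z).
\]
The measure on the right depends on the past only through $X_{<i}$. Applying this for $i=n,\ldots,1$ gives
\[
\ebb[\varphi(\tilde Y)/\Lambda]\le\ebb[\varphi(Y)\mid S\in\acal]\le\beta .
\]
In the same way $\ebb[(1-\varphi(\tilde Y))/\Lambda']\le\beta$. Hence
\begin{equation}\label{overlap}
\ebb\big[1/\max\{\Lambda,\Lambda'\}\big]\le2\beta .
\end{equation}

\emph{Step 3: a moment bound for $\Lambda$.} A bound on $\ebb[\ln\Lambda]$ and $\ebb[\ln\Lambda']$ alone would not give the sharp exponent from \eqref{overlap} and Markov's inequality with the constants we need, so we bound a small power of $\Lambda$.

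Let $M_0=e\,p^{-1/c}$. Put $\bar\psi(u)=\psi(u)$ for $u\le M_0$ and $\bar\psi(u)=u\psi(M_0)/M_0$ for $u>M_0$. Then
\begin{equation}\label{truncated}
D(u,v)\le c\big(\bar\psi(u)+\kappa\bar\psi(v)\big).
\end{equation}
For $u,v\le M_0$ this is Lemma~\ref{lem:cost}. Otherwise it follows from $D(u,v)\le\max\{u,v\}\ln(1/p)$, $\kappa\ge1$ and $c\,\psi(M_0)/M_0\ge\ln(1/p)$.

For $\sigma\in(0,1)$, let $\psi_\sigma(u)=(\sigma+(1-\sigma)u-u^{1-\sigma})/\sigma$. Both $\psi_\sigma$ and $\psi$ have a double zero at $1$, with $\psi_\sigma''(u)=(1-\sigma)u^{-1-\sigma}$ and $\psi''(u)=1/u$. By convexity, $\psi_\sigma(u)/u$ increases for $u\ge1$. These facts give
\begin{equation}\label{psi-sigma}
\psi_\sigma\ge(1-\sigma)M_0^{-\sigma}\,\bar\psi .
\end{equation}
The same comparison of second derivatives shows that, for $\tau>0$ and $0\le\xi\le1/p$,
\begin{equation}\label{xi}
\xi^{1+\tau}-1-(1+\tau)(\xi-1)\le\tau(1+\tau)p^{-\tau}\psi(\xi).
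\end{equation}

Define $\varepsilon>0$ by $(1+\varepsilon)ec=1/\nu$. Put $\sigma_1=\tau(1+\varepsilon)c$ and $\sigma_2=\kappa\sigma_1$, so that $\sigma_1+\sigma_2=\tau/\nu$. Choose $\tau=\tau(c,\nu)>0$ so small that $\sigma_2<1$ and
\begin{equation}\label{tau}
(1+\tau)p^{-\tau}\le(1+\varepsilon)(1-\sigma_2)M_0^{-\sigma_2}.
\end{equation}

Let $\ebb_i$ denote expectation given the past. The ratio $\xi_i$ is the density of $(X_i,\zeta_i)$ with respect to $(u_iP_i)\otimes\mathrm{Bernoulli}(p)$. Under that product measure, $\xi_i$ has mean $1$ and $\psi(\xi_i)$ has mean $\int D(u_i,v_i)\,dP_i$. Using \eqref{xi}, and then \eqref{truncated}, \eqref{tau} and \eqref{psi-sigma}, we obtain
\begin{align*}
\ebb_i[\xi_i^\tau]-1&\le\tau(1+\tau)p^{-\tau}\int D(u_i,v_i)\,dP_i\\
&\le\sigma_1\int\psi_{\sigma_1}(u_i)\,dP_i+\sigma_2\int\psi_{\sigma_2}(v_i)\,dP_i\\
&=\big(1-\ebb_i[u_i(X_i)^{-\sigma_1}]\big)+\big(1-\ebb_i[v_i(X_i')^{-\sigma_2}]\big).
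\end{align*}
The AM--GM inequality now gives
\[
\ebb_i\Big[\big(\xi_i^\tau\,u_i(X_i)^{-\sigma_1}v_i(X_i')^{-\sigma_2}\big)^{1/3}\Big]\le1 .
\]
Multiply over $i$ and use \eqref{telescope}. With $\delta=\min\{a,b\}$, this yields
\[
\ebb[\Lambda^{\tau/3}]\le(a^{\sigma_1}b^{\sigma_2})^{-1/3}\le\delta^{-\tau/(3\nu)}.
\]

\emph{Step 4: conclusion.} Since $\mu$ is symmetric, the last bound also holds for $\Lambda'$. By Markov's inequality, $\max\{\Lambda,\Lambda'\}\le4^{3/\tau}\delta^{-1/\nu}$ with probability at least $1/2$. Then \eqref{overlap} gives $\delta\le(4^{1+3/\tau}\beta)^\nu$.
\end{proof}

Lemmas~\ref{lem:poisson} and~\ref{lem:coupling} imply that, for all $t\in(0,1)$ and all measurable $E$,
\begin{equation}\label{ideal}
\min\big\{\pbb(\pi_E\le t),\ \pbb(\pi_E\ge1-t)\big\}\le C_0(c,\nu)\,(t+\Delta)^\nu .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Choose $\nu'\in(\nu,1/(ec))$, and put $\delta=1-\nu/\nu'$, $t=\alpha^{1-\delta}$ and $j=\lceil\nu/\delta\rceil$. Since $\Phi$ is decreasing,
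\[
Q(E^c)\le\pbb(\pi_E\le t)+\Phi(t),\qquad Q(E)\le\pbb(\pi_E\ge1-t)+\Phi(t).
\]
Lemma~\ref{lem:beta} gives $\Phi(t)\le j!\,\alpha^\nu$. Apply \eqref{ideal} with exponent $\nu'$, and note that $(t+\Delta)^{\nu'}\le2^{\nu'}(\alpha+\Delta)^\nu$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:discrete}]
At most one singleton is supported, so $\sum_{y\in E}Q(\{y\})\le Q(E)$ for every $E$. By Theorem~\ref{thm:sharp}, Lemma~\ref{lem:split} applies to the numbers $Q(\{y\})$ with $\epsilon=C(\alpha+\Delta)^\nu$.
\end{proof}

\subsection{Proofs for Intervals and Bands}

\begin{proof}[Proof of Theorem~\ref{thm:ci}]
We omit $x$ from the notation. For $E=(-\infty,\theta]$ we have $Q(E^c)=\pr\{L>\theta\}$ and $Q(E)=\pr\{U\le\theta\}$. Definition~\ref{def:median} gives $\pr\{L>\theta\}+\pr\{U>\theta\}\le1$, that is, $Q(E^c)\le Q(E)$. Therefore
\[
\pr\{L>\theta\}=\min\{Q(E),Q(E^c)\}\le\big(Q(E)Q(E^c)\big)^{1/2}.
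\]
The set $E=[\theta,\infty)$ gives the same relation for $\pr\{U<\theta\}$. Apply Theorems~\ref{thm:explicit} and~\ref{thm:sharp} and add the two bounds.
\end{proof}

For Theorem~\ref{thm:ball}, fix $t\in(0,1)$ and put $\beta=t+\Delta$. Let $\rho(S)$ be the smallest number such that $\pr\{d(H^{(1)},\bar H)\le\rho(S)\mid S\}\ge1-t$. We write $N(x,\rho)$ for the closed ball with center $x$ and radius $\rho$.

\begin{lemma}\label{lem:cluster}
Suppose $\beta\le1/16$. Let $\scal$ be a set of datasets with $\pbb(\scal)=a>0$ on which $\rho(S)\le\rho_0$. Then there is $S_0\in\scal$ such that
\[
\pbb\big(S\in\scal,\ d(\bar H(S),\bar H(S_0))\le4\rho_0\big)\ge a^2/128 .
\]
\end{lemma}
\begin{proof}
Let $V$ be a uniformly random subset of $\{1,\ldots,n\}$. Keeping each element of $V$ independently with probability $2p\le1$ gives a Bernoulli$(p)$ subset, and the same is true for $V^c$. Lemma~\ref{lem:poisson} thus provides two randomized maps $\tilde H_1$ and $\tilde H_2$ of a dataset. The first reads only coordinates in $V$, and the second reads only coordinates in $V^c$.

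Fix all of this randomness. Draw $S''$ from $\pbb(\cdot\mid\scal)$. Given $S''$, draw $S$ and $S'$ independently from $\pbb(\cdot\mid\scal)$, conditioned on $S_V=S''_V$ and on $S'_{V^c}=S''_{V^c}$, respectively. Each of the three datasets has law $\pbb(\cdot\mid\scal)$ and is independent of the fixed randomness. Moreover,
\[
\tilde H_1(S)=\tilde H_1(S''),\qquad\tilde H_2(S')=\tilde H_2(S'').
\]
Each of these four outputs is defined and lies within $\rho_0$ of the center of its dataset, except with probability $\beta$. Hence $d(\bar H(S),\bar H(S'))\le4\rho_0$ with probability at least $3/4$.

Given $V$, the pair $(S,S')$ has density
\[
\frac{\ibb_\scal(S)\,\ibb_\scal(S')\,\ibb_\scal(S'')}{a\,g(S_V)\,g'(S'_{V^c})}
\]
with respect to $\pbb\otimes\pbb$. Here $S''=(S_V,S'_{V^c})$, and $g$ and $g'$ are the conditional $\pbb$-probabilities of $\scal$ given the coordinates in $V$ and in $V^c$. Under $\pbb(\cdot\mid\scal)$, the event $g\le a/8$ has probability at most $1/8$, and so does $g'\le a/8$.

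With probability at least $1/2$, therefore, the centers are within $4\rho_0$ and the density is at most $64/a^3$. So the pairs in $\scal\times\scal$ whose centers are within $4\rho_0$ have $\pbb\otimes\pbb$-measure at least $a^3/128$. Fubini's theorem gives $S_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ball}]
We first show that, for every $\nu<1/(ec)$, there are $C$ and $K$ depending only on $c,\nu$ such that some $\theta$ satisfies
\begin{equation}\label{ball-ideal}
\pbb\big(d(\theta,\bar H)>K\rho(S)\big)\le C\beta^\nu .
\end{equation}
Choose $\nu_1\in(\nu,1/(ec))$ and an integer $\ell$ with $\nu(1+3/\ell)<\nu_1$. Put $a=\beta^\nu$ and $\epsilon=C_0(c,\nu_1)\beta^{\nu_1}$. By enlarging $C$, we may assume that $\beta$ is so small that
\[
\beta\le1/16,\qquad a\le1/512,\qquad a^{1+3/\ell}>6\epsilon .
\]
Choose $\rho_0$ with $\pbb(\rho<\rho_0)\le a\le\pbb(\rho\le\rho_0)$. Define a measure on $\mcal$ by $\chi(F)=\pbb(\rho\le\rho_0,\ \bar H\in F)$.

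We extract separated clusters by the ball-growing argument of \cite{Awerbuch}. Start with $F_1=\mcal$. As long as $\chi(F_j)\ge a/2$, Lemma~\ref{lem:cluster} gives a point $x_j$ with
\[
\chi\big(F_j\cap N(x_j,4\rho_0)\big)\ge a^2/512\ge a^3 .
\]
The masses $\chi(F_j\cap N(x_j,4i\rho_0))$, $1\le i\le\ell+1$, all lie in $[a^3,1]$. So there is $i_j\le\ell$ such that $D_j=F_j\cap N(x_j,4i_j\rho_0)$ satisfies
\[
\chi(D_j)\ge a^{3/\ell}\,\chi\big(F_j\cap N(x_j,4(i_j+1)\rho_0)\big).
\]
Set $F_{j+1}=F_j\setminus N(x_j,4(i_j+1)\rho_0)$. The process stops after finitely many steps, having removed mass at least $a/2$. Hence
\[
\sum_j\chi(D_j)\ge a^{1+3/\ell}/2>3\epsilon .
\]

Define the disjoint sets
\[
E_j=N\big(x_j,(4i_j+1)\rho_0\big)\setminus\bigcup_{j'<j}N\big(x_{j'},(4i_{j'}+1)\rho_0\big).
\]
If $x\in D_j$, then $N(x,\rho_0)\subset E_j$. Thus $a_j:=\pbb(\pi_{E_j}\ge1-t)\ge\chi(D_j)$. The events defining the $a_j$ are disjoint because $t<1/2$. Applying \eqref{ideal} with exponent $\nu_1$ to unions of the $E_j$ verifies the hypothesis of Lemma~\ref{lem:split}. Since $\sum_ja_j>3\epsilon$, some $a_j$ exceeds $\epsilon$. For this $j$, \eqref{ideal} gives $\pbb(\pi_{E_j}\le t)\le\epsilon$.

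Take $\theta=x_j$. Outside an event of probability $a+\epsilon$, we have $\rho(S)\ge\rho_0$ and $\pi_{E_j}(S)>t$. The ball $N(\bar H,\rho(S))$ has bootstrap probability at least $1-t$, so it meets $E_j$. Therefore $d(\theta,\bar H)\le(4\ell+2)\rho(S)$, which proves \eqref{ball-ideal}.

Finally, $\pr\{d(H^{(1)},\bar H)\ge\rho(S)\mid S\}\ge t$, and so $\pr\{R<\rho(S)\}\le\Phi(t)$. Choose $\nu'$ and $t$ as in the proof of Theorem~\ref{thm:sharp}, use \eqref{ball-ideal} with exponent $\nu'$, and bound $\Phi(t)$ by Lemma~\ref{lem:beta}.
\end{proof}

\subsection{Proofs for the Example}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $Z$ be the number of copies of $(1,1)$ in $S$. It converges in law to Poisson$(\lambda)$. If $Z=0$, then $I(1)=\{0\}$. If $Z=k$, each replicate equals $0$ with probability at most
\[
(1-k/n)^m+(1-1/m)^{m^2}\longrightarrow e^{-c_0k}\le\alpha/2 .
\]
Since $B\alpha<r$, Markov's inequality shows that fewer than $r$ replicates equal $0$ with conditional probability at least $1/2-o(1)$. In that case $I(1)=\{1\}$. Using $k!\le e\sqrt k\,(k/e)^k$, we get
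\[
\liminf_n\pr\{I(1)=\{0\}\}\ge e^{-\lambda},\qquad
\liminf_n\pr\{I(1)=\{1\}\}\ge\frac{e^{-\lambda}(e\lambda/k)^k}{2e\sqrt k}.
\]
Every real number is missed on at least one of these two events. Taking $\lambda=k/e$ proves the first claim. The two probabilities are $Q(\{0\})$ and $Q(\{0\}^c)$, so taking $\lambda=k/2$ and multiplying proves the second.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
Theorem~\ref{thm:lower} gives $M\ge\alpha^{1/(ec_0)+o(1)}$ for every $c_0>0$. This proves (ii) and the lower bound in (i).

For $c\in(c_0,1/2]$, \eqref{chernoff} shows that $\Delta$ tends to zero exponentially in $n$. So \eqref{ci-b} gives $M\le2C\alpha^\nu$ for every $\nu<1/(ec)$. Since $c$ can be arbitrarily close to $c_0$, (i) follows.

For (iii), choose $c\in(c_0,1/e)$ and $\nu\in(1,1/(ec))$. By \eqref{chernoff}, $\Delta\le\alpha$ when $n\ge C_1\ln(1/\alpha)$. The right side of \eqref{ci-b} is then at most $2C(2\alpha)^\nu$, which is at most $2\alpha$ for small $\alpha$.
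\end{proof}

\end{document}
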